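\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\tv}{\rho_{TV}}
\newcommand{\KL}{D_{KL}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Exact Rates for Learning under Sparse Priors\\ with Few Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
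\maketitle

\begin{abstract}
Goyal and P\'oczos showed that a distribution drawn from a known $k$-sparse prior with bounded likelihood ratios can be learned from $n$ samples at the rate $\tilde O(\sqrt{k/n})$, and asked how gradient-based algorithms can use such a prior. We determine how much of this gain survives when the learner sees the samples through $T$ rounds of noisy gradients, quantized messages or locally private messages, with an information budget $b$ per sample. The worst Bayes risk over $k$-sparse priors in total variation is of order
\[
n^{-1/2}+(nb)^{-\frac12\left(1-\left(\frac{k}{k+2}\right)^T\right)},
\]
with constants that do not depend on $n$, $b$ or $T$. One fixed prior attains this rate, even against learners that reuse their data. So for a constant budget the curse of dimensionality returns with $k$ in place of $d$: one round gives $n^{-1/(k+2)}$, and the parametric rate takes $\log\log n/\log(1+2/k)\pm O(1)$ rounds. For $b\le1$ and every fixed $T$ we also find the exact rate on H\"older classes, in both the total variation and Wasserstein distances. Smoothness affects only the first round, and the Wasserstein distance in dimension $d\ge3$ replaces $k$ by $k(1-2/d)$.
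\end{abstract}

\section{Introduction}
The minimax error of learning a smooth distribution in $d$ dimensions is $n^{-1/\Theta(d)}$, a rate attained up to logarithms by adversarial and diffusion models \citep{liang21,oko23}. \citet{gp26} propose to explain the faster rates seen in practice by an average-case assumption. They call a prior over distributions $k$-sparse if every set has a subset that holds an $\epsilon$ fraction of its mass within an $O(\epsilon^{1/k})$ fraction of its diameter. They prove a lower bound $\Omega(\sqrt{k/n})$ on the Bayes risk and, under bounded likelihood ratios, an upper bound $O(\sqrt{k\log n/n})$ in total variation (TV). Their estimator is computed from the exact posterior. They end by asking how a prior can be built into algorithms based on gradient descent.

A gradient method has less access to the data than the posterior has. In each step it chooses a function of one sample, and it reads the values of that function with finite precision. For the multinomial families in the lower bounds of \citet{gp26} this does not change the exponent, because $k$ fixed statistics determine the target. One might hope that their upper bound extends in the same way to every $k$-sparse prior. We show that it does not, and we find the exact rate that replaces it.

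The obstruction can be seen in the picture that motivates sparse priors, in which animals split into species and species split into breeds. Sparsity limits the number of branches. It does not require the feature that separates two breeds of dog to be related to the feature that separates two breeds of cat. Suppose that a learner has located the target to within $R$ and wants accuracy $r$ after one more round. It may have to measure $(R/r)^k$ unrelated features, at a cost of $r^{-2}$ each. With a total budget $N=nb$, this suggests the recursion
\begin{equation}\label{eq:heuristic}
(R/r)^k\,r^{-2}\approx N .
\end{equation}
Starting from $R=1$, it gives $N^{-(1-\beta^T)/2}$ after $T$ rounds, where $\beta=k/(k+2)$. We prove that no learner beats this recursion on a particular sparse prior, and that it can be achieved on every sparse prior until the sampling error $n^{-1/2}$ takes over.

\subsection{Summary of Key Contributions}
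\begin{enumerate}
\item \textbf{Lower bounds for $T$ rounds:} Theorem \ref{thm:lb} gives one $k$-sparse prior on which every $T$-round learner has TV risk $\Omega(n^{-1/2}+N^{-(1-\beta^T)/2})$. Its likelihood ratios are at most $3$, so it satisfies the hypotheses of the upper bound of \citet{gp26}. The learner may know the prior, use any number of parameters, and revisit every sample in every round.
\item \textbf{Upper bounds for $T$ rounds:} Theorem \ref{thm:ub} attains this rate for every $k$-sparse prior and every bounded integral probability metric. It loses no logarithm and assumes nothing about likelihood ratios or the support of the prior. It rests on a local packing property of sparse priors (Theorem \ref{thm:local}).
\item \textbf{Smooth densities and the Wasserstein distance:} For $b\le 1$ and fixed $T$, Theorems \ref{thm:lb_smooth} and \ref{thm:ub} give the exact rate for sparse priors on $\alpha$-H\"older densities on $[0,1]^d$. In TV, smoothness does not help at all when $\alpha k\le d$. In the Wasserstein distance with $d\ge3$, the recursion \eqref{eq:heuristic} holds with $k(1-2/d)$ in place of $k$.
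\item \textbf{Comparison with unrestricted learning:} With a constant budget per sample, even the rate $\sqrt{\log n/n}$ needs $(1-o(1))\log\log n/\log(1+2/k)$ rounds. Reaching $n^{-1/2}$ with features fixed in advance needs order $n^{k/2}$ bits per sample. Reaching it with a total budget $n^u$ needs at least $(k+2)/(2u)$ rounds (Corollary \ref{cor:rounds}).
\end{enumerate}

\subsection{Related Work}
\textbf{Rounds of Interaction.} Treating gradient descent as a sequence of imprecise queries is standard; see \citet{abbe21}. Interaction is known to help under privacy and communication constraints. Examples include pointer-following problems \citep{jmnr19,jmr20}, linear models \citep{dagan20}, quadratic functionals \citep{butucea23} and sparse mean estimation \citep{acst22}. For the smoothness classes studied by \citet{liu26}, by contrast, interaction does not improve the locally private rate of distribution estimation. Exponents that converge geometrically in the number of rounds are familiar from batched bandits \citep{perchet16}.

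\textbf{Hypothesis Selection.} The closest algorithms select among $M$ given distributions under local privacy. About $M/r^2$ samples give accuracy $r$ when interaction is allowed \citep{gopi20,pour24}. The best non-interactive agnostic bound we know is $\tilde O(M^{3/2}/r^2)$ \citep{kamath25}. Applied to a net of a sparse prior, it gives about $n^{-2/(3k+4)}$, whereas we show that the one-round rate is $n^{-1/(k+2)}$. The standard lower bounds for selection \citep{shamir14,duchi19} use $M$ equidistant hypotheses. The uniform prior on these is sparse with given constants only for bounded $M$, so those bounds do not affect the exponent of $n$ in our problem.

\textbf{Techniques.} Our lower bound follows the pattern of round elimination for pointer chasing \citep{nisan93}. It uses the product structure of transcripts, as in \citet{braverman16}. It also uses two known ways to limit how many features a message can reveal, one for sub-Gaussian features and one for orthogonal features \citep{barnes20,acst22}. Our upper bound uses the pairwise tests of \citet{yatracos85}, localized as in \citet{birge83}. The tests are answered with the factorization method \citep{edmonds20}, a form of the mean estimator of \citet{djw18}, and the multiscale decomposition of \citet{dudley69}.

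\section{Problem Statement and Notation}\label{sec:ps}
A target $\pi$ is drawn from a known prior $\mcP$ on a set $\D$ of distributions on $\mcX$, and $X_1,\dots,X_n$ are i.i.d.\ from $\pi$. We write $\pi(f)=\int f\,\dd\pi$ and identify densities with distributions. The loss is an integral probability metric (IPM)
\[
\rho(\mu,\nu)=\sup_{f\in\mcF}|\mu(f)-\nu(f)|,\qquad \text{where } |f|\le \tfrac12 \text{ for all } f\in\mcF,
\]
so that $\rho\le1$. Taking all such $f$ gives $\tv$. On $[0,1]^d$, taking the $1$-Lipschitz functions that vanish at the center gives the Wasserstein distance $\rho_{W1}$. We use the sup norm on the cube; another norm changes only constants. Priors are Borel measures on a separable subset of $(\D,\rho)$, and all sets and maps are taken to be measurable.

\begin{definition}[Sparse prior, {\citealp[Definition 3]{gp26}}]\label{def:sparse}
Let $k>0$ and $c\ge1$. The prior $\mcP$ is $(k,c)$-sparse if for all $\A\subseteq\D$ and $\epsilon\in(0,1]$, some $\B\subseteq\A$ has $\mcP(\B)\ge\epsilon\mcP(\A)$ and $\diam(\B)\le c\epsilon^{1/k}\diam(\A)$.
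\end{definition}

We keep $c$ fixed as $n$ grows. This matters, since every finitely supported prior is $(k,c)$-sparse for some $c$.

\begin{definition}[$T$-round learner]\label{def:learner}
The learner starts with public randomness $Y_0$, independent of the target and the data. In round $t=1,\dots,T$ it uses the transcript $Y_{<t}$ to choose, for each $i$, a channel $W_{i,t}$ with a cost $b_{i,t}\ge0$. It receives messages $Y_{i,t}\sim W_{i,t}(\cdot\,|X_i)$, drawn independently. Its output $\hpi$ is a function of $Y_{\le T}$. Its channels are all of one of the following types, and a message of cost $0$ is empty.
\begin{itemize}
\item[(G)] \emph{Noisy gradients:} $Y_{i,t}=g(X_i)+b_{i,t}^{-1/2}\xi$. Here $g$ is any map into the Euclidean unit ball of any finite dimension, and $\xi$ is standard Gaussian.
\item[(Q)] \emph{Quantized messages:} any channel with values in $\{0,1\}^{b_{i,t}}$.
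\item[(P)] \emph{Private messages:} any channel with $W(\cdot\,|x)\le e^{\varepsilon}W(\cdot\,|x')$ for all $x,x'$, at cost $b_{i,t}=\varepsilon^2$.
\end{itemize}
The learner has \emph{budget} $b$ if $\sum_t b_{i,t}\le b$ for every $i$ on every run. We take $b$ to be a positive integer for (Q) and $b\le1$ for (P). We always assume $N:=nb\ge1$.
\end{definition}

For example, consider full-batch gradient descent on any model, with per-sample gradients clipped to norm $1$ and Gaussian noise of standard deviation $\sigma_t$ added to each coordinate of their average. The noise can be split among the samples, so this is a learner of type (G) with $N=\sum_t\sigma_t^{-2}$. Noiseless descent on $p$ parameters, with per-sample gradients stored in $w$-bit words, is of type (Q) with $b=Tpw$.

Let $R_T(\mcP)$ be the infimum of the Bayes risk $\E\rho(\hpi,\pi)$ over $T$-round learners with budget $b$. All results hold for each of the three types. They also apply to learning to sample, because the output law of a sampler built from the transcript is an estimator, and conversely \citep[Theorems 4.1 and 5.1]{gp26}.

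On $[0,1]^d$, let $\D_0$ be the set of all distributions. For $\alpha>0$, let $\D_\alpha$ be the set of densities with H\"older norm $\|p\|_{C^\alpha}\le2$. Put $\gamma=0$ for $\tv$ and $\gamma=1$ for $\rho_{W1}$, and assume $d\ge3$ when $\gamma=1$. With $d/0=\infty$, define
\begin{equation}\label{eq:rate}
\begin{gathered}
s=1-\frac{2\gamma}{d},\qquad \kappa=sk,\qquad \kappa_1=s\min\Big\{k,\frac{d}{\alpha+\gamma}\Big\},\\
r_0=1,\qquad r_t=N^{-\frac12\left(1-\frac{\kappa_1}{\kappa_1+2}\left(\frac{\kappa}{\kappa+2}\right)^{t-1}\right)}\quad(t\ge1).
\end{gathered}
\end{equation}
These numbers satisfy $N^{-1/2}\le r_t\le r_{t-1}$ and
\begin{equation}\label{eq:rec}
Nr_1^2=r_1^{-\kappa_1},\qquad Nr_t^2=(r_{t-1}/r_t)^{\kappa}\quad(t\ge2).
\end{equation}
Throughout, $\beta=k/(k+2)$. When $\alpha=\gamma=0$ we have $r_T=N^{-(1-\beta^T)/2}$. The letter $C$ denotes constants that depend only on $k$, $c$ and, where they occur, $d$ and $\alpha$.

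\section{Two Properties of Sparse Dimension}\label{sec:sparse}
Theorem 3.2 of \citet{gp26} covers most of a sparse prior by $O(r^{-k})$ balls of radius $r$. A learner that works in rounds needs the local count $O((R/r)^k)$, in all balls of radius $R$ at once. The following theorem provides it.

\begin{theorem}\label{thm:local}
Let $\mcP$ be $(k,c)$-sparse, $0<r\le R$ and $\delta\in(0,1)$. There is a set $\G$ with $\mcP(\G)\ge1-\delta$ such that every subset of $\G$ with all pairwise distances in $(r,R]$ has at most $\lceil 2(3cR/r)^k\log(1/\delta)\rceil$ points.
\end{theorem}
\begin{proof}
Let $\epsilon=(r/(3cR))^k$. Call a set of diameter at most $r$ a cell. Call a countable union of cells a layer if points in different cells are more than $R$ apart. We claim that every set $S$ contains a layer of mass at least $\epsilon\mcP(S)/2$.

Put $S_1=S$. Let $m_i$ be the supremum of the masses of cells in $S_i$, and stop if $m_i=0$. Otherwise choose a cell $\B_i\subseteq S_i$ of mass at least $m_i/2$. Let $\A_i$ be the set of points of $S_i$ at distance at most $R$ from $\B_i$, and put $S_{i+1}=S_i\setminus\A_i$. The cells $\B_i$ form a layer. Since $\diam(\A_i)\le3R$, Definition \ref{def:sparse} gives $m_i\ge\epsilon\mcP(\A_i)$. The $\B_i$ are disjoint, so either the process stops or $m_i\to0$. In both cases $S\setminus\bigcup_i\A_i$ contains no cell of positive mass. This set is bounded, so by sparsity it is null. Hence $\sum_i\mcP(\B_i)\ge\frac\epsilon2\sum_i\mcP(\A_i)=\frac\epsilon2\mcP(S)$, as claimed.

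Now remove such layers from $\D$ one after another, $\lceil(2/\epsilon)\log(1/\delta)\rceil$ times, and let $\G$ be their union. Each removal multiplies the remaining mass by at most $1-\epsilon/2$, so $\mcP(\G)\ge1-\delta$. A set with pairwise distances in $(r,R]$ has at most one point in each layer.
\end{proof}

Our hard priors are hierarchies with a feature at each node. For a word $v$ over $\{\pm1\}$, let $|v|$ be its length and $v_{\le j}$ its prefix of length $j$.

\begin{definition}[Tree prior]\label{def:tree}
Fix a depth $L\le\infty$, amplitudes $a_j=a_02^{-j/k}$, and functions $\psi_w$ on $[0,1]^d$ of integral zero, indexed by the words of length less than $L$. Assume $\sum_{j<L}a_j\max_{|w|=j}\|\psi_w\|_\infty\le\frac12$, and define the densities
\[
p_v=1+\sum_{0\le j<|v|}a_j\,v_{j+1}\,\psi_{v_{\le j}}\ \in\ [\tfrac12,\tfrac32].
\]
The tree prior is the law of $p_\theta$ for $\theta$ uniform on $\{\pm1\}^L$. It has \emph{constants} $c_1,c_2>0$ if $c_1a_j\le\rho(p_\theta,p_{\theta'})\le c_2a_j$ whenever the longest common prefix of $\theta\ne\theta'$ has length $j$.
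\end{definition}

Note that $p_{\theta_{\le \ell}}=\E[p_\theta\mid\theta_{\le \ell}]$.

\begin{lemma}\label{lem:tree}
A tree prior with constants $c_1,c_2$ is $(k,2^{1/k}c_2/c_1)$-sparse.
\end{lemma}
\begin{proof}
We may assume that $\A$ consists of densities $p_\theta$ and has at least two elements. Let $j$ be the length of their longest common prefix, so that $\diam(\A)\ge c_1a_j$. Split $\A$ according to the next $h=\lfloor\log_2(1/\epsilon)\rfloor$ signs, or all remaining signs if there are fewer. There are at most $1/\epsilon$ parts, so one has mass at least $\epsilon\mcP(\A)$. Its diameter is at most $c_2a_{j+h}\le c_2(2\epsilon)^{1/k}a_j$.
\end{proof}

\begin{example}[The prior $\mcP_\star$]\label{ex:star}
Take $L=\infty$ and $a_0=(1-2^{-1/k})/2$. Let the $\psi_w$ be distinct Rademacher functions of the first coordinate, so that they are independent uniform signs under Lebesgue measure. Then $\sum_{i\ge j}a_i=2^{-j/k}/2$. If $\theta$ and $\theta'$ split at a word $w$ of length $j$, then
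\[
a_j=\tfrac12\Big|\int(p_\theta-p_{\theta'})\psi_w\Big|\le\tv(p_\theta,p_{\theta'})\le\sum_{i\ge j}a_i=\frac{a_j}{1-2^{-1/k}}.
\]
So $c_1=1$, and this prior $\mcP_\star$ is $(k,c_\star)$-sparse in TV with $c_\star=2^{1/k}/(1-2^{-1/k})$.
\end{example}

\section{Lower Bounds for $T$ Rounds}\label{sec:lb}
The next lemma formalizes the idea that after $t$ rounds the transcript depends essentially only on the first $\ell_t$ signs of $\theta$. Its hypothesis limits how much a posterior $\nu$ for a single sample can reveal about the features below depth $\ell_t$, when the path is known only to depth $\ell_{t-1}$.

\begin{lemma}[Round elimination]\label{lem:round}
Consider a tree prior with constants $c_1,c_2$, and depths $0=\ell_0\le\dots\le\ell_T<L$. Let $D=\KL$. If $b\le1$, we may instead take $D=\chi^2/54$. Suppose that for each $1\le t\le T$, each word $v$ of length $\ell_{t-1}$ and each density $\nu$,
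\begin{equation}\label{eq:hide}
\E\Big[\Big(\int\frac{p_\theta-p_{\theta_{\le\ell_t}}}{p_v}\,\dd\nu\Big)^2\,\Big|\,\theta_{\le\ell_{t-1}}=v\Big]\le\tau_t^2\,D(\nu\|p_v).
\end{equation}
If $3\sqrt N\sum_{t=1}^T2^{T-t}\tau_t\le\frac14$, then $R_T(\mcP)\ge c_1a_{\ell_T}/8$.
\end{lemma}

The proof is in Appendix \ref{app:round}. We apply the lemma to Example \ref{ex:star} to get our main lower bound.

\begin{theorem}\label{thm:lb}
For every $k>0$ there is $C=C(k)$ such that in total variation, for all $n$, $b$ and $T$,
\[
R_T(\mcP_\star)\ge C^{-1}\Big(n^{-1/2}+N^{-(1-\beta^T)/2}\Big).
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:anyT} gives $R_T(\mcP_\star)\ge C^{-1}\min\{n,N\}^{-1/2}$ for all $T$. This accounts for the first term. It also accounts for the second when $\beta^T\log_2N<2k$, since then $N^{\beta^T/2}\le2^k$. So assume $\beta^T\log_2N\ge2k$.

We first verify \eqref{eq:hide} for arbitrary depths. Fix $v$ and $\nu$, and put $y_w=\nu(\psi_w/p_v)$ for $|w|\ge|v|$. The density $p_v$ is a function of the features of depth less than $|v|$. Under $p_v$, the other features are therefore still independent uniform signs, independent of the value $p_v(X)\ge\frac12$. Hence for every finitely supported vector $z$,
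\[
\log\E_{X\sim p_v}\exp\Big(\sum_{|w|\ge|v|}z_w\frac{\psi_w(X)}{p_v(X)}\Big)\le2\|z\|^2 .
\]
The variational formula for $\KL$ gives $\langle z,y\rangle\le\KL(\nu\|p_v)+2\|z\|^2$. Taking finite truncations of $z=y/4$ yields $\|y\|^2\le8\KL(\nu\|p_v)$. The terms $\theta_{j+1}y_{\theta_{\le j}}$ are martingale differences. So the left side of \eqref{eq:hide} equals
\[
\sum_{j\ge\ell_t}a_j^2\,2^{\ell_{t-1}-j}\sum_{\substack{|w|=j\\ w\text{ extends }v}}y_w^2\ \le\ a_{\ell_t}^2\,2^{\ell_{t-1}-\ell_t}\|y\|^2 .
\]
Since $a_0\le\frac12$ and $1+2/k=1/\beta$, condition \eqref{eq:hide} holds with $\tau_t^2=2\cdot2^{\ell_{t-1}-\ell_t/\beta}$.

Now take $\ell_t=\lceil x_t\rceil$ for $t\ge1$, where
\[
x_t=\tfrac k2(1-\beta^t)\log_2N+2k(T-t)+k(k+6)\qquad(0\le t\le T).
\]
Direct computation gives
\[
x_t-x_{t-1}=\beta^t\log_2N-2k\ge0,\qquad x_t/\beta-x_{t-1}=\log_2N+4(T-t)+12 .
\]
So the depths are nondecreasing. Since $\ell_{t-1}\le x_{t-1}+1$, we also get $\tau_t\sqrt N\le4^{-(T-t)}/32$. Thus $3\sqrt N\sum_t2^{T-t}\tau_t\le3/16$, and Lemma \ref{lem:round} gives
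\[
R_T(\mcP_\star)\ge a_{\ell_T}/8\ge a_0\,2^{-k-9-1/k}\,N^{-(1-\beta^T)/2}.\qedhere
\]
\end{proof}

The densities of $\mcP_\star$ are rough, because independent features are what defeat long messages. When $b\le1$, orthogonal features are enough, and these can be smooth.

\begin{theorem}\label{thm:lb_smooth}
Let $\rho$ be $\tv$ or $\rho_{W1}$, and let $k>0$ and $\alpha\ge0$. There are $c_0$ and $C$, depending only on $k,d,\alpha$, such that the following holds. For all $n$, $T$ and $b\le1$, some $(k,c_0)$-sparse prior $\mcP$ on $\D_\alpha$, with densities in $[\frac12,\frac32]$, has
\[
R_T(\mcP)\ge C^{-1}2^{-T}r_T .
\]
\end{theorem}
\begin{proof}[Proof Sketch]
We use cosines as features and let nodes of the same depth share them. If there are $m$ cosines at some depth, their frequencies are of order $m^{1/d}$. A separation $r$ in the metric $\rho$ then needs an amplitude $rm^{\gamma/d}$. The relevant feature stays hidden when $N(rm^{\gamma/d})^2\lesssim m$, that is, when $m^s\gtrsim Nr^2$. At most $(R/r)^k$ features are available, which explains the exponent $\kappa=sk$. The H\"older constraint also requires $m\lesssim r^{-d/(\alpha+\gamma)}$. This can bind only in the first round, where $m$ and $r$ are both largest. The full proof is in Appendix \ref{app:smooth}.
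\end{proof}

\section{Upper Bounds for $T$ Rounds}\label{sec:ub}
Both lower bounds are attained by learners that use each sample in only one round. For type (G), these learners use only the average of the noisy gradients in each round. For type (P), they are $\sqrt b$-locally private.

\begin{theorem}\label{thm:ub}
Let $\mcP$ be $(k,c)$-sparse for an IPM $\rho$ as in Section \ref{sec:ps}. For all $n$, $b$ and $T$,
\[
R_T(\mcP)\le C\Big(n^{-1/2}+N^{-(1-\beta^T)/2}\Big).
\]
If $\D=\D_\alpha$ and $\rho$ is $\tv$ or $\rho_{W1}$, then $R_T(\mcP)\le C(n^{-1/2}+r_T)$.
\end{theorem}
\begin{proof}[Proof Sketch]
Suppose the current estimate has error $R$. By Theorem \ref{thm:local}, the likely targets near it have an $r$-net of $O((R/r)^k)$ points, each with $O(1)$ neighbors at distance of order $r$. We test only neighboring pairs, and we do this at all scales $2^jr$ in the same round. Only the tests next to the target must be accurate, so there is no union bound over the net. At scale $2^jr$ we search the larger radius $2^jR$. A bound on the expected error of the previous round is then enough, and no logarithm is lost in boosting its success probability. The full proof is in Appendix \ref{app:ub}.
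\end{proof}

Let $R_T^*$ be the supremum of $R_T(\mcP)$ over $(k,c)$-sparse priors on $\D$. Combining the three theorems gives the exact rates.

\begin{corollary}\label{cor:exact}
For $\D=\D_0$, $\rho=\tv$ and $c\ge c_\star$, we have
\[
R_T^*\asymp n^{-1/2}+N^{-(1-\beta^T)/2}
\]
uniformly in $n$, $b$ and $T$. For $\D=\D_\alpha$, $\rho\in\{\tv,\rho_{W1}\}$, $c\ge c_0$ and each fixed $T$, we have $R_T^*\asymp r_T$ uniformly in $n$ and $b\le1$.
\end{corollary}

\begin{corollary}\label{cor:rounds}
In the first setting of Corollary \ref{cor:exact}, fix $k$ and $c$ and let $n\to\infty$.
\begin{enumerate}
\item For constant $b$, $R_T^*=O(n^{-1/2})$ if and only if $T\ge\frac{\log\log n}{\log(1+2/k)}-O(1)$. The weaker bound $R_T^*=O(\sqrt{\log n/n})$ still requires $T\ge\frac{\log\log n-\log\log\log n}{\log(1+2/k)}-O(1)$.
\item For fixed $T$, $R_T^*=O(n^{-1/2})$ if and only if $N=\Omega(n^{1/(1-\beta^T)})$. For $T=1$ this means $b=\Omega(n^{k/2})$. For $N=n^u$ it forces $T\ge(k+2)/(2u)$.
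\end{enumerate}
\end{corollary}
\begin{proof}
For constant $b$ we have $\sqrt n\,R_T^*\asymp\exp(\frac12\beta^T\log n)$, which gives the first part. The second part follows from the same corollary and $1-\beta^T\le2T/(k+2)$.
\end{proof}

\begin{example}[Multinomials]
Consider the distributions on $k$ points, which \citet{gp26} use for their lower bounds. Let $g(x)$ be the indicator vector of $x$. By Lemma \ref{lem:oracle}, one round estimates every probability with error $O(n^{-1/2}+N^{-1/2})$. Thus for $b=1$ the one-round risk of this family is $O(n^{-1/2})$, while that of $\mcP_\star$ is of order $n^{-1/(k+2)}$. Both are $k$-sparse, and an unrestricted learner achieves $O(n^{-1/2})$ on both.
\end{example}

\section{Discussion and Future Work}
For an unrestricted learner, the sparse dimension enters the risk as a constant factor. For a learner with few rounds of imprecise access to the data, it enters the exponent, and we have determined that exponent. The gain from a sparse prior therefore depends on choosing features adaptively.

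Several questions remain. Our constants can be exponential in $k$, and we have not optimized them. Theorem \ref{thm:lb_smooth} assumes $b\le1$ and loses a factor $2^T$, so it is sharp only for fixed $T$. We have not determined the Wasserstein rate for $d\le2$. Finally, the lower bounds apply to ordinary gradient descent with noisy or finite-precision gradients, but the learner of Theorem \ref{thm:ub} designs a new loss in each round and uses unrestricted computation. We do not know whether descent on one fixed loss can match it.

\appendix
\section{Information Theoretic Lower Bounds}

\subsection{Background on Transcripts}
Write $W_x=W(\cdot\,|x)$. We attach a reference law $V$ to each channel of cost $b'$. It is the law of the noise for (G), the uniform law for (Q), and $W_{x_0}$ with a fixed $x_0$ for (P). Then
\begin{equation}\label{eq:channel}
\KL(W_x\|V)\le b'\ \text{ for all types},\qquad 1+\chi^2(W_x\|W_{x'})\le e^{4b'}\ \text{ for (G) and (P)}.
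\end{equation}
For (G), the two left sides are $b'\|g(x)\|^2/2$ and $\exp(b'\|g(x)-g(x')\|^2)$. For (Q), we have $\dd W_x/\dd V\le2^{b'}$. For (P), a likelihood ratio with mean $1$ and values in $[e^{-\varepsilon},e^\varepsilon]$ has variance at most $(e^\varepsilon-1)(1-e^{-\varepsilon})\le e^{\varepsilon^2}-1$, and $\KL\le\log(1+\chi^2)$.

Let $Q_q^t$ be the law of $Y_{\le t}$ when the samples are i.i.d.\ from $q$. Put
\[
\Lambda_i(x)=\prod_{1\le t'\le t}\frac{\dd W_{i,t'}(\cdot\,|x)}{\dd V_{i,t'}}(Y_{i,t'}).
\]
Given the samples, the transcript has density $\prod_i\Lambda_i(X_i)$ with respect to the run in which every message is drawn from its reference law. So given $Y_{\le t}$ the samples are independent, and $X_i$ has the posterior
\begin{equation}\label{eq:post}
\nu_{i,q}^t(\dd x)=\frac{\Lambda_i(x)}{q(\Lambda_i)}\,q(\dd x).
\end{equation}
Among the messages of round $t$, this posterior depends only on $Y_{i,t}$.

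\begin{lemma}\label{lem:info}
Under $Q_q^t$ we have $\E\KL(\nu_{i,q}^t\|q)\le b$ and $\E\chi^2(\nu_{i,q}^t\|q)\le e^{4b}-1$. The last bound is at most $54b$ when $b\le1$.
\end{lemma}
\begin{proof}
Let $\tilde Q$ be the law of the transcript when only the messages of sample $i$ are drawn from their reference laws. The pair $(X_i,Y_{\le t})$ has density $\Lambda_i(x)$ with respect to $q\otimes\tilde Q$, and $\dd Q_q^t/\dd\tilde Q=q(\Lambda_i)$. By \eqref{eq:channel},
\[
\E\KL(\nu_{i,q}^t\|q)=\E\log\Lambda_i(X_i)-\KL(Q_q^t\|\tilde Q)\le\E\sum_{t'}b_{i,t'}\le b .
\]
Similarly, $1+\E\chi^2(\nu_{i,q}^t\|q)=\E_{\tilde Q}[q(\Lambda_i^2)/q(\Lambda_i)]$, with $0/0=0$. For (Q) this is at most $2^b$, because $\Lambda_i\le2^b$. For (G) and (P), the inequality $1/q(\Lambda_i)\le q(1/\Lambda_i)$ bounds it by $\sup_{x,x'}\E_{\tilde Q}[\Lambda_i(x)^2/\Lambda_i(x')]$. By \eqref{eq:channel}, the process $e^{-4\sum_{t'\le t}b_{i,t'}}\Lambda_i(x)^2/\Lambda_i(x')$ is a supermartingale in $t$ under $\tilde Q$. So the supremum is at most $e^{4b}$.
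\end{proof}

\begin{lemma}\label{lem:halves}
Consider a tree prior with constants $c_1,c_2$, and let $\ell<L$. A learner for which $\E\,\tv(Q^T_{p_\theta},Q^T_{p_{\theta_{\le\ell}}})\le\frac14$ has Bayes risk at least $c_1a_\ell/8$.
\end{lemma}
\begin{proof}
Suppose first that the samples come from $p_{\theta_{\le\ell}}$. Given $\theta_{\le\ell}$, the output is then independent of $\theta_{\ell+1}$. The two sets of targets with $\theta_{\ell+1}=\pm1$ are at least $c_1a_\ell$ apart. So $\rho(\hpi,p_\theta)\ge c_1a_\ell/2$ with probability at least $\frac12$. When the samples come from $p_\theta$, this probability is still at least $\frac14$.
\end{proof}

The next bound holds for any number of rounds. Its proof adapts the contraction argument of \citet{djw18}.

\begin{lemma}\label{lem:anyT}
For every $T$, $R_T(\mcP_\star)\ge C^{-1}\min\{n,N\}^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\ell$ be the least integer with $\delta:=2^{-\ell/k}\le\min\{n,N\}^{-1/2}/100$. Put $q=p_\theta$ and $q'=p_{\theta_{\le\ell}}$, so that $|q/q'-1|\le\delta$. If $b\ge1$, data processing gives $\KL(Q_q^T\|Q_{q'}^T)\le n\delta^2$.

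If $b<1$, the type is (G) or (P). Fix $i$, $t$ and $Y_{<t}$. Let $\nu=\nu_{i,q}^{t-1}$, $\nu'=\nu_{i,q'}^{t-1}$ and $W=W_{i,t}$. By \eqref{eq:post}, $|\dd\nu/\dd\nu'-1|\le4\delta$. The two laws of the next message differ by
\[
\nu W-\nu'W=\int\Big(\frac{\dd\nu}{\dd\nu'}(x)-1\Big)(W_x-\nu'W)\,\nu'(\dd x).
\]
By Cauchy--Schwarz, the convexity of $\chi^2$ and \eqref{eq:channel},
\[
\chi^2(\nu W\|\nu'W)\le16\delta^2\sup_{x,x'}\chi^2(W_x\|W_{x'})\le864\,\delta^2b_{i,t}.
\]
The messages of a round are independent given the past, so the chain rule gives $\KL(Q_q^T\|Q_{q'}^T)\le864N\delta^2$.

In both cases Pinsker's inequality gives $\tv(Q_q^T,Q_{q'}^T)\le\frac14$. Apply Lemma \ref{lem:halves}, with $a_\ell=a_0\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
Fix a learner. With $\theta_{\le L}=\theta$, define
\[
\Delta_t=\sup_{\ell_t\le\ell\le L}\E\,\tv\big(Q^t_{p_{\theta_{\le\ell}}},Q^t_{p_{\theta_{\le\ell_t}}}\big).
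\]
Clearly $\Delta_0=0$. We show that
\begin{equation}\label{eq:Delta}
\Delta_t\le2\Delta_{t-1}+3\tau_t\sqrt N .
\end{equation}
This gives $\Delta_T\le\frac14$, and Lemma \ref{lem:halves} finishes the proof.

Fix $\ell\ge\ell_t$. Put $q=p_{\theta_{\le\ell}}$, $q'=p_{\theta_{\le\ell_t}}$ and $u=p_{\theta_{\le\ell_{t-1}}}$. Let $K_q$ be the conditional law of the messages of round $t$ given $Y_{<t}$, when the samples come from $q$. The three densities are equivalent, so $K_q$ and $K_{q'}$ are defined $Q_u^{t-1}$-almost surely. By the triangle inequality,
\begin{equation}\label{eq:tri}
\tv(Q_q^t,Q_{q'}^t)\le\tv(Q_q^{t-1},Q_u^{t-1})+\tv(Q_{q'}^{t-1},Q_u^{t-1})+\E_{Q_u^{t-1}}\tv(K_q,K_{q'}).
\end{equation}
Averaged over $\theta$, each of the first two terms is at most $\Delta_{t-1}$.

For the third term, fix $Y_{<t}$. By \eqref{eq:post}, $K_q$ is a product $\bigotimes_iK_{q,i}$. Consider the following functions of the message $Y_{i,t}$:
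\[
F_i=\nu_{i,u}^t(q/u),\qquad F_i'=\nu_{i,u}^t(q'/u).
\]
Both are at least $\frac13$. By Bayes' rule, $\dd K_{q,i}/\dd K_{u,i}=F_i/K_{u,i}(F_i)$, and likewise for $q'$. Let $h$ be the Hellinger distance, the $L_2$ distance between square roots of densities. In any normed space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Applying this to $\sqrt{F_i}$ and $\sqrt{F_i'}$ in $L_2(K_{u,i})$ gives
\[
h^2(K_{q,i},K_{q',i})\le12\,K_{u,i}\Big(\big(\sqrt{F_i}-\sqrt{F_i'}\big)^2\Big)\le9\,K_{u,i}\big((F_i-F_i')^2\big).
\]
We have $\tv\le h$, and $h^2$ is subadditive over products. Therefore
\begin{equation}\label{eq:sum}
\E_{Q_u^{t-1}}\tv(K_q,K_{q'})^2\le9\sum_{i=1}^n\E_{Q_u^t}\Big[\nu_{i,u}^t\Big(\frac{q-q'}{u}\Big)^2\Big].
\end{equation}

The law $Q_u^t$ and the posteriors $\nu_{i,u}^t$ depend on $\theta$ only through $\theta_{\le\ell_{t-1}}$. We may therefore hold them fixed while averaging over the remaining signs. Since $q-q'=\E[p_\theta-p_{\theta_{\le\ell_t}}\mid\theta_{\le\ell}]$, Jensen's inequality and \eqref{eq:hide} bound the average of \eqref{eq:sum} by
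\[
9\tau_t^2\sum_{i=1}^n\E\,D(\nu_{i,u}^t\|u)\le9\tau_t^2N,
\]
where the last step is Lemma \ref{lem:info}. By Cauchy--Schwarz, the third term of \eqref{eq:tri} has mean at most $3\tau_t\sqrt N$. This proves \eqref{eq:Delta}.\qed

\subsection{Proof of Theorem \ref{thm:lb_smooth}}\label{app:smooth}
\textbf{Construction.} List the vectors with positive integer entries as $\omega_1,\omega_2,\dots$ in order of their sup norm $|\omega_i|$, so that $|\omega_i|\le2i^{1/d}$. Let $\mathrm{cs}$ be the cosine rescaled to have period $1$, and put $\phi_i(x)=\mathrm{cs}(\langle\omega_i,x\rangle)$. On $[0,1]^d$ these functions are orthogonal, with $\int\phi_i=0$ and $\int\phi_i^2=\frac12$.

Let $\ell_t=\lceil k\log_2(1/r_t)\rceil$ and $L=\ell_T+1$. For $\ell_1\le j\le\ell_T$ put
\[
y_j=(N2^{-2j/k})^{1/s},\qquad m_j=\lceil y_j\rceil .
\]
The $y_j$ decrease geometrically, and $y_j\ge2^{-2/\kappa}$ because $r_T\ge N^{-1/2}$. Hence $\sum_{j'=j}^{\ell_T}m_{j'}\le Cy_j$. Allocating from depth $\ell_T$ upwards, we can choose disjoint sets $I_j$ of $m_j$ positive even integers with $\max I_j\le Cy_j$. For $j<\ell_1$ put $I_j=\{2j+1\}$ and $m_j=1$.

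Read a word $w$ of length $j$ as a binary integer whose last sign is the least significant digit. Its residue modulo $m_j$ selects an element $i(w)$ of $I_j$. Define
\[
\psi_w=|\omega_{i(w)}|^\gamma\,\phi_{i(w)} .
\]
The amplitude $a_0$ is chosen at the end. None of the constants below depends on $a_0$, $N$ or $T$.

\textbf{Smoothness.} We have $\|\psi_w\|_{C^\alpha}\le C\,i(w)^{(\alpha+\gamma)/d}$, where $C^0$ means the sup norm. By \eqref{eq:rec}, $y_j\le(Nr_1^2)^{1/s}=r_1^{-\kappa_1/s}$. The definition of $\kappa_1$ then gives $y_j^{(\alpha+\gamma)/d}\le1/r_1$. Therefore
\[
\sum_{j<L}a_j\max_{|w|=j}\|\psi_w\|_{C^\alpha}\le Ca_0\sum_{j\ge0}2^{-j/k}(2j+1)^{(\alpha+\gamma)/d}+\frac{Ca_0}{r_1}\sum_{j\ge\ell_1}2^{-j/k}\le Ca_0 .
\]
For small $a_0$ we thus have a tree prior on $\D_\alpha$.

\textbf{Sparsity.} We claim that $|\int f\psi_w|\le1$ for all $f\in\mcF$. This is clear for TV. For W1, integrate first along a coordinate in which $\omega_i$ is largest. The function $\phi_i$ has integral zero on each of $|\omega_i|$ consecutive intervals of length $1/|\omega_i|$, and $f$ varies by at most $1/|\omega_i|$ on each. So $|\int f\phi_i|\le1/|\omega_i|$, which proves the claim.

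Suppose $\theta$ and $\theta'$ split at a word $w$ of length $j$. The claim gives $\rho(p_\theta,p_{\theta'})\le2\sum_{j'\ge j}a_{j'}\le Ca_j$. For a lower bound, test against $\phi_{i(w)}/(7d|\omega_{i(w)}|^\gamma)$. Up to an additive constant, this function lies in $\mcF$. It is orthogonal to all deeper features, so $\rho(p_\theta,p_{\theta'})\ge a_j/(7d)$. By Lemma \ref{lem:tree}, the prior is $(k,c_0)$-sparse for some $c_0=c_0(k,d)$.

\textbf{Verification of \eqref{eq:hide}.} Fix $t$ and condition on $\theta_{\le\ell_{t-1}}=v$. By \eqref{eq:rec} and $\kappa_1\le\kappa$, we have $(r_{t-1}/r_t)^k\ge(Nr_t^2)^{1/s}$ for all $t\ge1$. So for $\ell_t\le j<L$,
\[
2^{j-\ell_{t-1}}\ge\tfrac12(r_{t-1}/r_t)^k\ge\tfrac12y_j .
\]
The integer encoded by $\theta_{\le j}$ is uniform on $2^{j-\ell_{t-1}}$ consecutive values. Each element of $I_j$ is therefore selected with probability at most $1/m_j+2^{\ell_{t-1}-j}\le3/y_j$.

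Let $\nu$ be a density with $\chi^2(\nu\|p_v)<\infty$, and put $\zeta=\nu/p_v-1$. Then $\int\zeta^2\le2\chi^2(\nu\|p_v)$ and $\nu(\psi_w/p_v)=\int\psi_w\zeta$. By orthogonality of martingale differences, the left side of \eqref{eq:hide} is at most
\[
\sum_{\ell_t\le j<L}\frac{3a_j^2}{y_j}\sum_{i\in I_j}|\omega_i|^{2\gamma}\Big(\int\phi_i\zeta\Big)^2
\le C\sum_{\ell_t\le j<L}a_j^2y_j^{-s}\sum_{i\in I_j}\Big(\int\phi_i\zeta\Big)^2
\le\frac{Ca_0^2}{N}\,\chi^2(\nu\|p_v).
\]
The last step uses $a_j^2y_j^{-s}=a_0^2/N$, the disjointness of the $I_j$, and Bessel's inequality.

Thus \eqref{eq:hide} holds for $D=\chi^2/54$ with $\tau_t=Ca_0/\sqrt N$. Take $a_0=2^{-T}/C'$ with $C'=C'(k,d,\alpha)$ large enough. Lemma \ref{lem:round} applies and gives $R_T(\mcP)\ge a_{\ell_T}/(56d)\ge C^{-1}2^{-T}r_T$.\qed

\section{Upper Bounds by Local Tests}\label{app:ub}

\subsection{Background on Linear Queries}
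A centered random variable $Z$ is $\sigma^2$-sub-Gaussian if $\E e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. In that case $\Pr(|Z|>z)\le2e^{-z^2/(2\sigma^2)}$. All three types of learner can estimate the mean of a bounded vector with sub-Gaussian error.

\begin{lemma}\label{lem:oracle}
Let $g$ map $\mcX$ into a Euclidean unit ball. In one round, at cost $b$ for each of $m$ samples, a learner can compute $\hat g$ with the following property. Given the samples, for every vector $u$, the variable $\langle u,\hat g-\frac1m\sum_ig(X_i)\rangle$ is centered and $C\|u\|^2/(mb)$-sub-Gaussian.
\end{lemma}
\begin{proof}
For (G), average the messages. For the other types, append a coordinate to $g$ so that $\|g\|\equiv1$, and pad $u$ with a zero. Let $\xi$ be a public standard Gaussian vector and $S=\mathrm{sgn}\langle\xi,g(x)\rangle$. By rotational symmetry, $\E[S\xi]=\E|\xi_1|\cdot g(x)$. Since $|\langle u,S\xi\rangle|=|\langle u,\xi\rangle|$, the centered variable $\langle u,S\xi/\E|\xi_1|-g(x)\rangle$ is $C\|u\|^2$-sub-Gaussian.

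For (Q), each sample sends $b$ such signs, each with a fresh $\xi$, and we average the $mb$ estimates. For (P), put $\varepsilon=\sqrt b\le1$. Each sample sends one sign, flipped with probability $1/(1+e^\varepsilon)$. We divide each estimate by $\tanh(\varepsilon/2)\ge\varepsilon/3$ and average.
\end{proof}

Say that functions $f_1,\dots,f_M$ \emph{factor with norm} $A$ if $f_l=\langle u_l,g\rangle$ for one map $g$ into a unit ball and vectors with $\|u_l\|\le A$. We use two elementary rules.
\begin{enumerate}
\item Any $M$ functions bounded by $\delta$ factor with norm $\delta\sqrt M$. To see this, take $g=(f_l)_l/(\delta\sqrt M)$.
\item If several lists factor with norms $A_j$, their termwise sum factors with norm $A=\sum_jA_j$. To see this, concatenate the maps $\sqrt{A_j/A}\,g_j$ and the vectors $\sqrt{A/A_j}\,u_{l,j}$.
\end{enumerate}
Say that $(\mcF,\D)$ has \emph{profile} $(s_0,\Gamma,\eta)$, where $s_0\in[0,1]$, if the following holds. For all $f_1,\dots,f_M\in\mcF$ there are $\tilde f_1,\dots,\tilde f_M$, bounded by $C$, that factor with norm $(\Gamma M^{s_0})^{1/2}$ and satisfy $|\pi(\tilde f_l-f_l)|\le\eta$ for all $\pi\in\D$.

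\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] Every $(\mcF,\D)$ has profile $(1,1,0)$.
\item[(b)] The distance W1 on $[0,1]^d$, $d\ge3$, has profile $(1-2/d,C,0)$.
\item[(c)] If $\alpha+\gamma>0$, then TV or W1 on $\D_\alpha$ has profile $(0,Ch^{2\gamma-d},Ch^{\alpha+\gamma})$ for each $h=2^{-J}$, $J\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the first rule.

For (b), let $E_jf$ be the average of $f$ over each dyadic cube of side $2^{-j}$, and let $E_{-1}f=0$. The function $E_jf-E_{j-1}f$ is constant on each of $2^{jd}$ cubes and is bounded by $2^{1-j}$. Let $g(x)$ be the indicator vector of the cube containing $x$. Then any list of such functions factors with norm $2^{1-j+jd/2}$. By the second rule and $d\ge3$, the functions $E_Jf_l$ factor with norm $C2^{J(d/2-1)}$. The remainders $f_l-E_Jf_l$ factor with norm $2^{-J}\sqrt M$. Choose $2^J\asymp M^{1/d}$ and add the two norms.

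For (c), let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each dyadic cube of side $h$. By scaling, $\Pi$ is bounded in sup norm uniformly in $h$. Take $\tilde f=\Pi f$. Let $f^0=E_Jf$ if $\gamma=1$, and $f^0=0$ if $\gamma=0$. Then $\|f-f^0\|_\infty\le h^\gamma$ and $\Pi f=f^0+\Pi(f-f^0)$. In particular $\|f-\Pi f\|_\infty\le Ch^\gamma$, which bounds the bias when $\alpha=0$. When $\alpha>0$, Taylor's theorem gives $\|p-\Pi p\|_\infty\le Ch^\alpha$ for $p\in\D_\alpha$, and so
\[
\Big|\int(f-\Pi f)p\Big|=\Big|\int(f-\Pi f)(p-\Pi p)\Big|\le Ch^{\alpha+\gamma}.
\]
In the rescaled monomial bases of the cubes, $\Pi(f-f^0)$ has at most $Ch^{-d}$ coefficients, each at most $Ch^\gamma$ in size. At any point the vector of these basis functions has norm at most $C$. So the functions $\Pi(f_l-f_l^0)$ factor with norm $Ch^{\gamma-d/2}$. So do the $f_l^0$, by the proof of (b), and the second rule finishes the proof.
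\end{proof}

\subsection{One Round of Refinement}
\begin{lemma}\label{lem:refine}
Let $\mcP$ be $(k,c)$-sparse, and let $(\mcF,\D)$ have profile $(s_0,\Gamma,\eta)$. Let $\hpi_0$ be an estimate that takes finitely many values and satisfies $\E\rho(\hpi_0,\pi)\le R$. Using $m$ fresh samples at cost $b$ each, one round yields an estimate $\hpi$ that takes finitely many values and satisfies $\E\rho(\hpi,\pi)\le C\epsilon$, where
\[
\epsilon=\max\Big\{\eta,\ m^{-1/2},\ \Big(\frac{\Gamma R^{ks_0}}{mb}\Big)^{1/(ks_0+2)}\Big\}.
\]
\end{lemma}
\begin{proof}
If $\epsilon\ge R$, keep $\hpi_0$. Otherwise put $\epsilon_j=2^j\epsilon$, and let $J\ge0$ be the least integer with $\epsilon_J\ge1$. The index $j$ below runs from $0$ to $J$.

\textbf{The tests.} Apply Theorem \ref{thm:local} with $\delta=4^{-j-1}$ to the two pairs of scales $(\epsilon_j,2^{j+1}R)$ and $(\epsilon_j,36\epsilon_j)$. Let $\G_j$ be the intersection of the two resulting sets, so that $\mcP(\G_j)\ge1-4^{-j}$. Let $S_j$ be a maximal subset of $\{\mu\in\G_j:\rho(\mu,\hpi_0)\le2^jR\}$ with pairwise distances greater than $\epsilon_j$. Join $\mu,\mu'\in S_j$ by an edge if
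\[
6\epsilon_j<\rho(\mu,\mu')\le18\epsilon_j .
\]
The first pair of scales gives $|S_j|\le C(j+1)(R/\epsilon)^k$. The second shows that all degrees are at most $C(j+1)$. So there are $M_j\le C(j+1)^2(R/\epsilon)^k$ edges. For each edge choose $f\in\mcF$ with $|\mu(f)-\mu'(f)|>6\epsilon_j$.

\textbf{The measurement.} Apply the profile to the $M_j$ functions of scale $j$, and let $g_j$ be the resulting map. Let $g$ be the concatenation of the maps $2^{-(j+1)/2}g_j$, so that $\|g\|\le1$. Each $\tilde f$ of scale $j$ equals $\langle u,g\rangle$ for some $u$ with
\[
\frac{\|u\|^2}{mb}\le\frac{2^{j+1}\Gamma M_j^{s_0}}{mb}\le C2^j(j+1)^2\epsilon^2,
\]
by the definition of $\epsilon$. Obtain $\hat g$ from Lemma \ref{lem:oracle} and put $\hat f=\langle u,\hat g\rangle$. Given $(\pi,\hpi_0)$, the sampling error of $\tilde f$ is $C/m$-sub-Gaussian by Hoeffding's lemma, and $1/m\le\epsilon^2$. Hence $\hat f-\pi(\tilde f)$ is $C2^j(j+1)^2\epsilon^2$-sub-Gaussian. Since $\eta\le\epsilon_j$,
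\begin{equation}\label{eq:tail}
\Pr\big(|\hat f-\pi(f)|>2\epsilon_j\ \big|\ \pi,\hpi_0\big)\le2\exp\Big(-\frac{2^j}{C(j+1)^2}\Big).
\end{equation}

\textbf{The estimate.} A point $\mu\in S_j$ \emph{passes} if $|\hat f-\mu(f)|\le3\epsilon_j$ for every edge at $\mu$. The two ends of an edge cannot both pass. A distribution in $\D$ is \emph{accepted at scale $j$} if it lies within $\epsilon_j$ of a passing point of $S_j$. Two distributions accepted at scale $j$ cannot have their distance in $(8\epsilon_j,16\epsilon_j]$, because their passing points would then be joined by an edge.

For $\nu\in\D$, let $j(\nu)\in\{0,\dots,J+1\}$ be the least index such that $\nu$ is accepted at all scales from $j(\nu)$ to $J$. Let $\hpi$ minimize $j(\cdot)$. We fix one minimizer for each value of $\hpi_0$ and each pattern of passing points, so $\hpi$ is measurable and takes finitely many values. Both $\hpi$ and $\pi$ are accepted at all scales from $j(\pi)$ to $J$. The intervals $(8\epsilon_j,16\epsilon_j]$ of these scales cover $(8\epsilon_{j(\pi)},1]$. Therefore $\rho(\hpi,\pi)\le8\epsilon\,2^{j(\pi)}$.

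\textbf{The risk.} Suppose that $\pi\in\G_j$ and $\rho(\pi,\hpi_0)\le2^jR$. By maximality, $S_j$ has a point $\mu$ within $\epsilon_j$ of $\pi$, which we may choose as a function of $(\pi,\hpi_0)$. This point passes if $|\hat f-\pi(f)|\le2\epsilon_j$ on each of its edges. By \eqref{eq:tail}, the probability $P_j$ that $\pi$ is not accepted at scale $j$ satisfies
\[
P_j\le4^{-j}+\Pr\big(\rho(\pi,\hpi_0)>2^jR\big)+C(j+1)\exp\Big(-\frac{2^j}{C(j+1)^2}\Big).
\]
Now $\E2^{j(\pi)}\le1+\sum_j2^{j+1}P_j$. The first and third terms give convergent series. The second contributes at most $4\E\rho(\pi,\hpi_0)/R\le4$. So $\E\rho(\hpi,\pi)\le C\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ub}}
For the first statement, set $s=1$ and $\kappa=\kappa_1=k$ in the definition of $r_t$. In both statements, Lemma \ref{lem:profile}(a) or (b) gives the profile $(s,C,0)$.

In round $t$ we use $n_t=\lfloor n2^{-(T-t+1)}\rfloor$ fresh samples, so that $\sum_tn_t\le n$. Put
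\[
\lambda_t=2^{(T-t+2)/2},\qquad \bar r_t=\max\{n^{-1/2},r_t\},\qquad \beta'=\frac{\kappa}{\kappa+2}.
\]
We start from any fixed element of $\D$. We show by induction that the estimate after round $t$ has expected error at most $A\lambda_t\bar r_t$, for a constant $A\ge1$ independent of $n$, $b$ and $T$. Since $\lambda_T=2$, this proves the theorem.

If $n_t=0$, then $\lambda_tn^{-1/2}>1$ and the claim is trivial. Otherwise $n_t\ge n/\lambda_t^2$. Hence $n_t^{-1/2}\le\lambda_t\bar r_t$ and $n_tb\ge N/\lambda_t^2$.

\textbf{The first round.} Apply Lemma \ref{lem:refine} with $R=1$. If $\kappa_1=\kappa$, use the profile $(s,C,0)$ and the bound $(n_1b)^{-1/(\kappa+2)}\le\lambda_1r_1$. Otherwise $\kappa_1=(d-2\gamma)/(\alpha+\gamma)$, and we use Lemma \ref{lem:profile}(c) with $h^{\alpha+\gamma}\asymp r_1$. Then $\eta\le Cr_1$, and by \eqref{eq:rec},
\[
\Big(\frac{\Gamma}{n_1b}\Big)^{1/2}\le C\lambda_1\Big(\frac{r_1^{-\kappa_1}}{N}\Big)^{1/2}=C\lambda_1r_1 .
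\]
In both cases the expected error is at most $C\lambda_1\bar r_1$.

\textbf{Later rounds.} For $t\ge2$ we have $\bar r_{t-1}^{\beta'}N^{-(1-\beta')/2}\le\bar r_t$. Indeed, if $\bar r_{t-1}=r_{t-1}$, the left side equals $r_t$ by \eqref{eq:rec}. Otherwise $N^{-1/2}\le r_{t-1}\le n^{-1/2}$, and the left side is at most $n^{-1/2}$.

Apply Lemma \ref{lem:refine} with the profile $(s,C,0)$ and $R=A\lambda_{t-1}\bar r_{t-1}$. Since $\lambda_{t-1}=\sqrt2\lambda_t$,
\[
\Big(\frac{R^\kappa}{n_tb}\Big)^{1/(\kappa+2)}=R^{\beta'}(n_tb)^{-(1-\beta')/2}\le\sqrt2\,A^{\beta'}\lambda_t\bar r_t .
\]
The new expected error is therefore at most $CA^{\beta'}\lambda_t\bar r_t$, where $C$ does not depend on $A$. Because $\beta'<1$, we can choose $A$ with $CA^{\beta'}\le A$. This completes the induction.\qed

\end{document}
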